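# Nested Dynamic Inexact Oracles: When Two Time Scales Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient method driven by a dynamic inexact oracle is itself such an oracle, so the construction can be nested to solve problems with $N$ successive minimizations or maximizations. Each level then runs on its own time scale, and the cost is exponential in $N$. We study when this cost can be avoided. Suppose that each level, after elimination of the later ones, is strongly convex or strongly concave with modulus $1$ and condition number $\kappa$. Suppose also that the response maps and the gradients of the value functions are $\Gamma$-Lipschitz, and that the solution lies in the unit ball. Nesting Nesterov's method locates the solution to constant accuracy with $O(\sqrt\kappa\log\Gamma)^N$ gradients. If the Hessian is $M$-Lipschitz, $M\ge1$, a method with only two time scales needs $\mathrm{poly}(N,\Gamma)\,M\log(2M)$ gradients. Our main result is that the better of these two methods is nearly optimal. For large $\kappa$, and $\Gamma$ at least a fixed power of $\kappa$, every randomized algorithm needs
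$$\min\{\Omega(\sqrt\kappa)^N,\ \kappa^{-O(1)}M^{1-O(1/\log\kappa)}\}$$
queries, even if each query returns all derivatives. The hard instances have dimension polynomial in $N$ and $\kappa$, and their constants $\kappa$ and $\Gamma$ do not grow with $N$.

## I. Introduction

We study the oracle complexity of the $N$-level problem
$$\operatorname*{opt}_{z_1}\ \operatorname*{opt}_{z_2}\ \cdots\ \operatorname*{opt}_{z_N}\ L(z_1,\dots,z_N),\tag{1}$$
where each "opt" is a minimization or a maximization over a Euclidean space. Each level is assumed to be strongly convex or strongly concave, with condition number at most $\kappa$, once the later levels have been optimized out. A second constant $\Gamma$ bounds the smoothness of the value functions and the sensitivity of later decisions to earlier ones (Assumption 1). Problem (1) then has a unique solution $z^\star$.

With alternating signs, (1) is backward induction in a zero-sum game with $N$ moves, as in finite-horizon robust control [2]. It is also a special case of multilevel optimization [3], so lower bounds for (1) apply there too.

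For a class of problems with $N=2$, Han [1] interpreted the primal-dual gradient method as gradient descent on the outer problem, with gradients supplied by a *dynamic inexact oracle*. This is a warm-started inner solver, regarded as a dynamical system. A small-gain argument gives convergence when the outer method is slow enough. It also allows the inner solver to be exchanged, for example for Nesterov's method when the inner condition number is small.

The resulting loop can serve as the oracle for a further level. Each repetition introduces another time scale and multiplies the cost, as in singular perturbation design [4]. One would like to know whether this slowdown belongs to the design or to the problem.

Several works avoid time-scale separation under additional regularity. Picallo, Bolognani, and Dörfler [5] obtain stability through Jacobian-based feedforward terms. Shen and Chen [6] analyze single-time-scale stochastic approximation when the fixed-point maps are smooth and each fast sequence is driven only by its predecessor. Wang and Ma [7] give first-order complexity bounds for implicit compositions of fixed depth.

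On the side of lower bounds, nested acceleration is nearly optimal for two-level strongly convex–strongly concave problems [8], [9]. Exponential lower bounds are known for general nonconvex–nonconcave problems [10]. Pan [11] proves depth-dependent lower bounds for zero-respecting methods on constrained hierarchies in which every stage amplifies the gradient. These results do not cover deep hierarchies whose levels and sensitivities are all well conditioned.

*Contribution.* We show that the answer is governed by the Lipschitz constant $M\in[1,\infty]$ of the Hessian of $L$. Let $Q$ be the number of gradient queries needed to locate $z^\star$ to within $1/4$, given $\|z^\star\|\le1$. For an absolute constant $C$, all large $\kappa$, and $\Gamma\ge\kappa^C$, we prove
$$\min\Big\{\Big(\frac{\sqrt\kappa}{C}\Big)^{N},\ \frac{M^{1-C/\log\kappa}}{\kappa^{C}}\Big\}\ \le\ Q\ \le\ \min\Big\{(C\sqrt\kappa\log\Gamma)^N,\ (N\Gamma)^C M\log(2M)\Big\}.\tag{2}$$

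The first upper bound comes from using Nesterov's method at every level (Theorem 5). The second comes from serving all later levels by a single dynamic inexact oracle, so that only two time scales are present (Theorem 7). It is polynomial in the depth.

The main result is the lower bound (Theorem 8). It holds for randomized algorithms, in polynomial dimension, and with access to derivatives of every order. It shows that the exponent $1$ of $M$ cannot be lowered by any method that is polynomial in $N$ and $\Gamma$. It also shows that, without a bound on $M$, the costs of the levels must multiply. Quadratic instances cannot establish either fact, because Theorem 7 solves them with $\mathrm{poly}(N,\Gamma)$ queries.

## II. Mathematical Preliminaries

Norms are Euclidean or induced by the Euclidean norm, and logarithms are natural. The class of $\mu$-strongly convex functions with $\beta$-Lipschitz gradient is $\mathcal S(\mu,\beta)$. We write $z_{<i}=(z_1,\dots,z_{i-1})$, and similarly for other ranges of blocks and for partial gradients. The constants $c$, $C$, and those implicit in $O(\cdot)$ are absolute. In particular, they do not depend on $N$.

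Let $\sigma_i=1$ if level $i$ minimizes and $\sigma_i=-1$ if it maximizes. All results hold for every choice of signs. The *value functions* are
$$V_N=L,\qquad V_{i-1}(z_{<i})=\operatorname*{opt}_{z_i}V_i(z_{<i},z_i).$$
The *response* $\phi_i(z_{<i})$ is the value of $z_{\ge i}$ obtained when levels $i,\dots,N$ choose optimally in turn. Thus $z^\star=\phi_1$, and $\phi_{N+1}$ is empty.

**Assumption 1.** The parameters satisfy $\kappa\ge1$, $\Gamma\ge\max\{\kappa,2\}$, and $M\in[1,\infty]$, and:

1. $\sigma_iV_i(z_{<i},\cdot)\in\mathcal S(1,\kappa)$ for every $i$ and $z_{<i}$;
2. $\nabla V_i$ and $\phi_i$ are $\Gamma$-Lipschitz for every $i$;
3. $\|z^\star\|\le1$;
4. if $M<\infty$, then $\nabla^2L$ exists and is $M$-Lipschitz.

The modulus $1$ is obtained by rescaling each block. If $\|z^\star\|\le D$, replacing $L$ by $D^{-2}L(D\,\cdot)$ gives item 3 and replaces $M$ by $MD$. After these rescalings, the problem in [1] satisfies the assumption with $N=2$ and $M=\infty$. Algorithms are given the parameters and the signs.

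**Proposition 2 (Basic properties).** *Suppose that Assumption 1 holds.*

1. *If $0\le i\le N$ and $z_{>i}=\phi_{i+1}(z_{\le i})$, then $\nabla_{\le i}L(z)=\nabla V_i(z_{\le i})$ and $\nabla_{>i}L(z)=0$.*
2. *If $M<\infty$ and $z_{\ge i}=\phi_i(z_{<i})$, then the Hessian $H$ of $L$ with respect to $z_{\ge i}$ is invertible at $z$, and $\|H^{-1}\|\le K:=2N\Gamma^2$.*

The proof is in the Appendix.

## III. Nested Dynamic Inexact Oracles

A dynamic inexact oracle for a map $\phi$ is a dynamical system whose output tends to $\phi(u)$ whenever its input tends to $u$ [1]. We give two ways of assembling such oracles into a solver for (1).

### A. One time scale per level

**Definition 3 (Contractive oracles).** Let $\zeta=1/(24\Gamma^2)$. A *contractive oracle* $\mathcal G_i$ takes an input $z_{<i}$ and a state $w$, and returns a new state $w^+$ with
$$\|w^+-\phi_i(z_{<i})\|\le\zeta\|w-\phi_i(z_{<i})\|.$$

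Since $\phi_i$ is Lipschitz, a contractive oracle is a dynamic inexact oracle for $\phi_i$.

We build $\mathcal G_i$ from $\mathcal G_{i+1}$, starting with the empty oracle $\mathcal G_{N+1}$. Write the state of $\mathcal G_i$ as $(x,w)=(z_i,z_{>i})$, and let $\alpha=\kappa^{-1/2}$. A call sets $v=x$ and repeats the following step $n=\lceil42\sqrt\kappa\log\Gamma\rceil$ times:
$$\begin{aligned}
y&=(x+\alpha v)/(1+\alpha), & w^+&=\mathcal G_{i+1}((z_{<i},y),w),\\
g&=\sigma_i\nabla_iL(z_{<i},y,w^+), &&\\
x^+&=y-g/\kappa, & v^+&=(1-\alpha)v+\alpha y-\alpha g.
\end{aligned}\tag{3}$$
This is Nesterov's method [12] with an inexact gradient. The following standard estimate is proved in the Appendix.

**Lemma 4.** *Let $p\in\mathcal S(1,\kappa)$ have minimizer $x^\star$, and put $W=(p(x)-p(x^\star)+\frac12\|v-x^\star\|^2)^{1/2}$. For any vector $g$, the updates of $x$ and $v$ in (3) satisfy*
$$W^+\le(1-\alpha/2)W+\alpha\|g-\nabla p(y)\|.$$

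**Theorem 5.** *Under Assumption 1, every $\mathcal G_i$ is contractive. For $\varepsilon\in(0,1)$, repeated calls to $\mathcal G_1$ from $z=0$ give $\|z-z^\star\|\le\varepsilon$ after at most*
$$2\,\lceil42\sqrt\kappa\log\Gamma\rceil^N\ \Big\lceil\frac{\log(1/\varepsilon)}{\log(24\Gamma^2)}\Big\rceil$$
*gradient evaluations.*

*Proof.* Suppose that $\mathcal G_{i+1}$ is contractive, and fix $z_{<i}$. Let $p=\sigma_iV_i(z_{<i},\cdot)$ and $(x^\star,w^\star)=\phi_i(z_{<i})$. Define
$$S=\max\{W,\ \|w-w^\star\|/(4\Gamma)\}.$$
Both $x$ and $v$, and hence $y$, lie within $\sqrt2S$ of $x^\star$. Therefore $\|w-\phi_{i+1}(z_{<i},y)\|\le6\Gamma S$. Contractivity and Proposition 2 give
$$\|g-\nabla p(y)\|\le6\Gamma^2\zeta S=S/4,\qquad\|w^+-w^\star\|\le6\Gamma\zeta S+\sqrt2\,\Gamma S\le2\Gamma S.$$
By Lemma 4, $S^+\le(1-\alpha/4)S$.

Initially, $S$ is at most $\sqrt\kappa$ times the distance from $(x,w)$ to $(x^\star,w^\star)$. At all times, this distance is at most $5\Gamma S$. A call therefore multiplies the distance by at most $5\Gamma\sqrt\kappa\,e^{-\alpha n/4}\le5\Gamma^{-9}\le\zeta$. Finally, one call to $\mathcal G_1$ uses $n+\dots+n^N\le2n^N$ gradients. ∎

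Theorem 5 extends the familiar two-level use of nested acceleration [8]. The same $\zeta$ works at every level, so the accuracy required of an inner call does not increase with the depth.

### B. Two time scales at any depth

When $M<\infty$, the levels $i,\dots,N$ can be solved together near their response, with a common step size and without regard to their signs. Fix $z_{<i}$, let $F(w)=\nabla_{\ge i}L(z_{<i},w)$, and consider
$$w^+=w-\frac1\Gamma\Big[F\Big(w+\frac{F(w)}\Gamma\Big)-F(w)\Big].\tag{4}$$
This is a finite-difference form of Hamiltonian gradient descent (see, e.g., [13]).

**Lemma 6.** *Let Assumption 1 hold with $M<\infty$, and put $r=1/(6MK^2\Gamma)$. If $\|w-\phi_i(z_{<i})\|\le r$, then (4) multiplies this distance by at most $1-1/(2K^2\Gamma^2)$.*

The proof is in the Appendix. The lemma makes (4) a dynamic inexact oracle on a neighborhood of the response. To remain in that neighborhood we use continuation [14], releasing one level at a time from the innermost outward.

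Set
$$\delta=\frac r{8\Gamma^2},\qquad\eta=\frac r{8\Gamma^3},\qquad J=\lceil2K^2\Gamma^2\log(8\Gamma^2)\rceil.$$
Starting at $z=0$, perform the following phase for $i=N,\dots,1$:

1. Repeat $\lceil\eta^{-1}\log(2/\delta)\rceil$ times: apply $J$ steps of (4) to $z_{>i}$, and then set $z_i\leftarrow z_i-\eta\sigma_i\nabla_iL(z)$.
2. Apply $J$ further steps of (4) to $z_{>i}$.

After the last phase, iterate (4) on the whole vector $z$.

**Theorem 7.** *Let Assumption 1 hold with $M<\infty$, and let $\varepsilon\in(0,1/2]$. The method above gives $\|z-z^\star\|\le\varepsilon$ after*
$$O\big(N^5\Gamma^{15}M\log(N\Gamma M)+N^2\Gamma^6\log(1/\varepsilon)\big)$$
*gradient evaluations.*

*Proof.* We show that phase $i$ ends with $\|z_{\ge i}-\phi_i(0)\|\le r$. By induction, it begins with $z_{\le i}=0$ and with $z_{>i}$ within $r$ of its response. This is vacuous for $i=N$.

Let $x^\star$ be the first block of $\phi_i(0)$. Comparing with $\phi_i(z^\star_{<i})=z^\star_{\ge i}$ gives $\|x^\star\|\le1+\Gamma\le2\Gamma$.

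Suppose that each of the first $k$ rounds starts with $z_{>i}$ within $r$ of its response. By Lemma 6, the $J$ oracle steps reduce this error to at most $\delta$, so the gradient error is at most $\Gamma\delta$. Since $\eta\le1/\kappa$, an exact gradient step contracts by $1-\eta$. Thus, for $0\le l\le k$,
$$\|z_i^l-x^\star\|\le2\Gamma(1-\eta)^l+\Gamma\delta\le3\Gamma.\tag{5}$$
The step in round $k$ has length at most $\eta(3\Gamma\kappa+\Gamma\delta)\le4\eta\Gamma^2$. It moves the response by at most $4\eta\Gamma^3=r/2$. Round $k+1$ therefore starts within $\delta+r/2\le r$ of the response, and (5) holds throughout the phase.

At the end of the phase, $\|z_i-x^\star\|\le2\Gamma\delta$, and hence
$$\|z_{\ge i}-\phi_i(0)\|\le2\Gamma\delta+\delta+2\Gamma^2\delta\le r.$$
There are $N$ phases, each with $O(N^2\Gamma^8M\log(N\Gamma M))$ rounds. Each round uses $O(N^2\Gamma^6\log\Gamma)$ gradients. Lemma 6 bounds the cost of the final iteration. ∎

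We have not optimized the powers of $N$ and $\Gamma$. The factor $M$ arises because the method advances in steps of length proportional to $1/M$.

## IV. Complexity Analysis

We now show that neither the product in Theorem 5 nor the factor $M$ in Theorem 7 can be substantially reduced.

**Theorem 8.** *There is an absolute constant $C_0\ge2$ with the following property. For all integers $m\ge2$ and $N\ge1$, and all signs, there is a distribution of $C^\infty$ functions in at most $N^2m^{C_0}$ variables that satisfy Assumption 1 with*
$$\kappa=C_0m^2,\qquad\Gamma=m^{C_0},\qquad M=m^{C_0}(C_0m)^N.$$
*On this distribution, any randomized algorithm making at most $m^N/2$ queries returns a point within $1/4$ of $z^\star$ with probability at most $1/10$. Each query may return the value and all derivatives of $L$.*

Each level of the instance is a chain of $m$ beads joined by slack links. Pulling one end through a unit distance sets the beads in motion one after another, each along a hidden direction. The force on the next bead is masked until the following level has pulled its own chain all the way. One pull at a given level thus requires $m$ pulls at the next. Shrinking each level by a factor of order $m$ keeps the responses Lipschitz. Consequently, the number of sequential steps nearly equals the reciprocal of the smallest length scale, and that reciprocal determines $M$.

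Chains with dead zones and random directions come from Woodworth and Srebro [15]; see also [16]. Inserting inner chains into outer links is standard in two-level lower bounds [17], [18]. Reusing one block of variables for all subproblems at a given depth follows the pattern of Bennett's recursion [19], and a recent lower bound with shared blocks appears in [20]. What is specific to our construction is that the masks disappear exactly when the later levels are optimized out.

### A. The hard instances

Fix a nondecreasing $C^\infty$ function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$h_{\alpha,\beta}(x)=h\Big(\frac{x-\alpha}{\beta-\alpha}\Big),\qquad\chi(x)=1-h(|x|-1).$$
Thus $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. With $\rho=1/(10m)$, define the convex functions
$$\psi(x)=2m\int_{-\infty}^xh_{4\rho,5\rho}(y)\,dy,\qquad\Psi(a_0,\dots,a_m)=\sum_{j=1}^m\psi(a_{j-1}-a_j).$$
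For $\tau\in[0,1]$, let $A(\tau)\in\mathbb R^m$ minimize $\frac12\|a\|^2+\Psi(\tau,a)$, and let $E(\tau)$ be the minimum value.

**Lemma 9 (One chain).** *The functions $A$ and $E$ are smooth, and:*

1. *$A(0)=0$, $E(0)=0$, $0\le A_j'\le1$, and the first three derivatives of $E$ are bounded by $m^{O(1)}$;*
2. *$1/2\le A_j(1)<1$ for every $j$;*
3. *for each $\tau$, at most one of $A_1(\tau),\dots,A_m(\tau)$ lies in $(0,4\rho]$.*

The proof is in the Appendix.

Let $T=m^N$, and let $u_1,\dots,u_T$ be unit vectors in $\mathbb R^d$. We use the parameters
$$\lambda=\frac1{4C_1m},\qquad s_i=\lambda^{i-1},\qquad\ell_i=m^{N-i},\qquad R=C_2m^{3/2},\qquad\theta=c_3m^{-3}.$$
The absolute constants $C_1,C_2\ge2$ are chosen large, depending only on $h$. Then $c_3>0$ is chosen small, and in particular so that $\theta\le\rho/2$.

Write $z_i=s_iw_i$, where $w_i=(w_{i,1},\dots,w_{i,m})\in(\mathbb R^d)^m$. Level $i$ receives an *activation* $t_i\in[0,1]$ and a *base index* $b_i$, both determined by $z_{<i}$. We start with $t_1=1$ and $b_1=0$. Suppressing the level in the notation, set
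$$a_0=h_{3/4,1}(t_i),\qquad a_j=\langle w_{i,j},u_{b_i+j\ell_i}\rangle\quad(1\le j\le m).$$

The *request* for link $j$ is
$$\pi_j=h_{1/4,1/2}(t_i)\ \chi\Big(\frac{\|w_i\|}{2R}\Big)\ h_{2\rho,3\rho}(a_{j-1})\prod_{l=j}^m\big(1-h_{\rho,2\rho}(a_l)\big).\tag{6}$$
If $\pi_j>0$, then $a_{j-1}>2\rho$ and $a_l<2\rho$ for all $l\ge j$. Hence at most one request is positive. Define
$$t_{i+1}=\sum_{j=1}^m\pi_j,\qquad b_{i+1}=b_i+(j-1)\ell_i\quad\text{if }\pi_j>0,$$
and let $b_{i+1}=0$ if there is no positive request. By induction, $b_i+m\ell_i\le T$.

For $i<N$, the *test* and the *mask* for link $j$ are
$$\begin{aligned}
P_j&=\chi(\|w_{i+1,m}\|)\ h_{1/8,1/4}\big(\langle w_{i+1,m},u_{b_i+j\ell_i}\rangle\big),\\
H_j&=(1-P_j)\,\big[\psi(a_{j-1})-\psi(a_{j-1}-a_j)\big]\prod_{l=j}^m\chi(a_l/\theta).
\end{aligned}\tag{7}$$
For $i=N$, set $H_j=0$. Finally, define
$$G_i=\tfrac12\|w_i\|^2-E(a_0)+h_{1/2,3/4}(t_i)\,\chi\Big(\frac{\|w_i\|}R\Big)\Big[\Psi(a_0,\dots,a_m)+\sum_{j=1}^mH_j\Big],\tag{8}$$
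$$L=2\sum_{i=1}^N\sigma_is_i^2G_i.\tag{9}$$
Let $G_i^0$ denote (8) with the masks omitted.

These functions are $C^\infty$ despite the discrete indices. Indeed, suppose that $t_i$ is smooth and that $b_i$ is locally constant on $\{t_i>0\}$. Then (6)–(8) are smooth on this open set. On the open set $\{t_i<1/4\}$, we have $\pi_j=0$ and $G_i=\frac12\|w_i\|^2$. The two sets cover the space. Moreover, $b_{i+1}$ is locally constant wherever some $\pi_j$ is positive, which completes the induction.

### B. Proof of the lower bound

We first compute the value functions.

**Lemma 10.** *For every $i$,*
$$V_i=2\sum_{l<i}\sigma_ls_l^2G_l+2\sigma_is_i^2G_i^0.\tag{10}$$
*Moreover, $\sigma_iV_i(z_{<i},\cdot)\in\mathcal S(1,Cm^2)$, and its minimizer is given by*
$$w_{i,j}=A_j(a_0)\,u_{b_i+j\ell_i}\qquad(1\le j\le m).\tag{11}$$

*Proof.* Formula (10) holds for $i=N$. Assume that it holds for $i$, and fix $z_{<i}$. The variable $w_i$ occurs only in $G_i^0$ and, if $i>1$, in the tests of level $i-1$.

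*The preceding mask.* Suppose that the coefficient of some $1-P_j$ in $G_{i-1}$ is nonzero. In terms of the coordinates of level $i-1$, this implies
$$t_{i-1}>\tfrac12,\qquad\|w_{i-1}\|<2R,\qquad|a_l|<2\theta\le\rho\ \ (l\ge j),\qquad a_{j-1}>4\rho-2\theta\ge3\rho.$$
Every factor of (6) then equals $1$. Thus $j$ is unique, $t_i=1$, and $b_i+m\ell_i=b_{i-1}+j\ell_{i-1}$. By Lemma 9(2), $P_j=1$ on a neighborhood of the point (11). So in all cases the masks contribute zero to $G_{i-1}$ for $w_i$ near (11).

*Strong convexity.* Up to a constant, $\sigma_iV_i/(2s_i^2)$ equals $G_i^0+\gamma(1-P_j)$, where $\gamma=0$ if there is no such $j$. Since $\psi$ is $2m$-Lipschitz, $|\gamma|\le4m\theta\lambda^{-2}$. The Hessian of $P_j$ is bounded by an absolute constant. For small $c_3$, the second term therefore has Hessian norm at most $1/4$.

As a function of $w_i$, the term $\Psi$ is convex, has gradient norm at most $2m^{3/2}$, and has Hessian norm $O(m^2)$. On $\|w_i\|\le2R$ it is $O(m^{3/2}R)$. By the product rule, the Hessian of $\chi(\|w_i\|/R)\Psi$ differs from $\chi(\|w_i\|/R)\nabla^2\Psi$ by $O(m^{3/2}/R)$. This is at most $1/4$ for large $C_2$. The total Hessian in $w_i$ thus lies between $\frac12I$ and $O(m^2)I$, which gives the claim in $z_i$.

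*The minimizer.* Return to the coordinates of level $i$. If $a_0=0$, then (11) is the origin, and $G_i^0=\frac12\|w_i\|^2$ nearby. If $a_0>0$, then $t_i>3/4$. Since (11) has norm at most $\sqrt m<R$, we have $G_i^0=\frac12\|w_i\|^2+\Psi-E(a_0)$ nearby. In both cases, the value and the gradient of $G_i^0$ vanish at (11).

Hence (11) is the minimizer. Substituting it removes $G_i^0$ and the masks of level $i-1$, which proves (10) for $i-1$. ∎

At the solution, level $1$ has $a_m\ge1/2>2\rho$, so it makes no request. Consequently,
$$z^\star_{1,j}=A_j(1)\,u_{j\ell_1},\qquad z^\star_{>1}=0,\qquad\|z^\star\|\le\sqrt m.\tag{12}$$

**Lemma 11 (Regularity).** *All $\nabla V_i$ and $\phi_i$ are $m^{O(1)}$-Lipschitz, and $\nabla^2L$ is $m^{O(1)}s_N^{-1}$-Lipschitz.*

The proof is in the Appendix.

It remains to show that the vectors $u_q$ can only be discovered in order. Say that $z$ is *blind* to a unit vector $u$ if
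$$|\langle w_{i,j},u\rangle|\le\frac\theta{5R}\|w_{i,j}\|\qquad\text{for all }i,j.$$
Let $L^{[q]}$ be the function (9) with $u_{q+1},\dots,u_T$ replaced by zero.

**Lemma 12 (One direction per query).** *Let $1\le q\le T$. If $z$ is blind to $u_q,\dots,u_T$, then $L=L^{[q]}$ on a neighborhood of $z$.*

*Proof.* We show by induction on $i$ that, near $z$, the two constructions have the same $t_i$, $b_i$, and $G_i$, and that $b_i<q$. The statements about $t_1$ and $b_1$ are immediate.

If $t_i(z)<1/4$ or $\|w_i\|>4R$, then near $z$ both constructions have $G_i=\frac12\|w_i\|^2-E(a_0)$ and make no request. Otherwise, $b_i$ is constant near $z$ and $\|w_i\|\le4R$. If $b_i+m\ell_i<q$, level $i$ uses only vectors common to both constructions, and the induction step is immediate.

In the remaining case, let $k\ge1$ be the first index with $b_i+k\ell_i\ge q$. Blindness gives $|a_l|<\theta$ for all $l\ge k$, near $z$ and in both constructions. This has three consequences.

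- For $j>k$, the request $\pi_j$, the link $\psi(a_{j-1}-a_j)$, and the mask $H_j$ all vanish.
- In the other requests, every factor involving an $a_l$ with $l\ge k$ equals $1$. Hence $t_{i+1}$ and $b_{i+1}$ agree in the two constructions, and $b_{i+1}\le b_i+(k-1)\ell_i<q$.
- For $j<k$, the factors $\chi(a_l/\theta)$ with $l\ge k$ equal $1$. These links and masks therefore involve only vectors with index below $q$.

Only link $k$ remains. If $i<N$, blindness gives $P_k=0$ near $z$, because either $\|w_{i+1,m}\|>2$ or the inner product in (7) is below $1/8$. Thus
$$\psi(a_{k-1}-a_k)+H_k=\psi(a_{k-1}),$$
which is the same in both constructions. If $i=N$, then $\ell_N=1$, so the vector of bead $k$ is $u_q$. This vector is also common to both. ∎

*Proof of Theorem 8.* By Lemmas 10 and 11 and (12), the rescaled function $m^{-1}L(\sqrt m\,\cdot)$ satisfies Assumption 1 with the stated parameters, for large $C_0$. We work with $L$, for which the required accuracy is $\sqrt m/4$.

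Draw $u_1,\dots,u_T$ independently and uniformly from the unit sphere. Condition on the random seed of the algorithm. We may assume that it makes exactly $n\le T/2$ queries, whatever answers it receives.

Consider the auxiliary run in which the $q$th query $z^q$ is answered using $L^{[q]}$, and let $z^{n+1}$ be its output. The point $z^q$ depends only on $u_1,\dots,u_{q-1}$. For a fixed unit vector $e$ and a uniform unit vector $u$, the spherical cap bound [21, Lemma 2.2] gives
$$\Pr(|\langle e,u\rangle|>x)\le2e^{-dx^2/2}.$$
By a union bound, every $z^q$ is blind to $u_q,\dots,u_T$, except with probability at most
$$2NmT^2\exp\big(-d\theta^2/(50R^2)\big).$$
This is at most $1/10$ for a suitable $d=Nm^{O(1)}$. The total dimension is then $Nmd=N^2m^{O(1)}$.

Outside the exceptional event, Lemma 12 and induction on $q$ show that the run on $L$ coincides with the auxiliary run. Its output is blind to $u_{j\ell_1}$ for every $j>m/2$, because $j\ell_1>T/2\ge n$. For each such $j$, the line spanned by $z^{n+1}_{1,j}$ is almost orthogonal to $u_{j\ell_1}$, and (12) gives
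$$\|z^{n+1}_{1,j}-z^\star_{1,j}\|\ge A_j(1)\sqrt{1-(\theta/(5R))^2}\ge0.45.$$
Therefore $\|z^{n+1}-z^\star\|\ge0.45\sqrt{m/2}>\sqrt m/4$. ∎

### C. Comparison with the upper bounds

Fix the signs. Let $Q=Q(N,\kappa,\Gamma,M)$ be the least number of gradient queries with which a randomized algorithm achieves $\|z-z^\star\|\le1/4$, with probability at least $2/3$, on every instance satisfying Assumption 1.

**Corollary 13.**

1. *There are absolute constants $C$ and $\kappa_0$ such that (2) holds for all $N\ge1$, $\kappa\ge\kappa_0$, $\Gamma\ge\kappa^C$, and $M\in[1,\infty]$.*
2. *For every $\delta\in(0,1)$, there are constants $\kappa$ and $\Gamma$ for which $Q$ is not bounded by $\mathrm{poly}(N)\,M^{1-\delta}$.*
3. *There are absolute constants $\kappa$ and $\Gamma$ for which $Q(N,\kappa,\Gamma,\infty)=2^{\Theta(N)}$. The lower bound holds in dimension $O(N^2)$.*

*Proof.* The upper bounds follow from Theorems 5 and 7.

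For the lower bound in item 1, take $m=\lfloor\sqrt{\kappa/C_0}\rfloor$. Let $N'$ be the largest integer in $[1,N]$ with $m^{C_0}(C_0m)^{N'}\le M$, or $0$ if there is none. Apply Theorem 8 at depth $N'$, and append uncoupled levels $\frac12\sigma_i\|z_i\|^2$. This gives $Q\ge m^{N'}/2$. The same bound holds for $N'=0$, since at least one query is necessary.

If $N'=N$, we obtain the first term in (2). Otherwise, $(C_0m)^{N'+1}>Mm^{-C_0}$. Raising this inequality to the power
$$\gamma=\frac{\log m}{\log(C_0m)}=1-O(1/\log\kappa)$$
gives $m^{N'}\ge m^{-C_0-1}M^\gamma$, and hence the second term.

For item 2, fix $m$ with $\gamma>1-\delta$ and let $N\to\infty$ in Theorem 8. For item 3, take $m=2$. ∎

*Remark 14.* The bounds in (2) are close but not equal. Their first terms differ by a factor $O(\log\Gamma)$ per level. Their second terms differ by a factor $\mathrm{poly}(N,\Gamma)\,M^{O(1/\log\kappa)}\log(2M)$. The lower bound concerns distance to the solution; it does not assert that points with a small gradient are hard to find. It also does not apply to the subclass in which $L$ is jointly convex in the minimizing variables and jointly concave in the maximizing ones.

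## V. Conclusions

We have bounded the cost of solving a well-conditioned hierarchy of minimizations and maximizations from above and below. Nesting accelerated dynamic inexact oracles costs about $\sqrt\kappa$ per level, multiplicatively. When the Hessian is Lipschitz, one oracle can serve all later levels, and the cost is polynomial in the depth and nearly linear in the Lipschitz constant. For large $\kappa$ and $\Gamma\ge\kappa^C$, no algorithm improves on the better of these designs by more than the factors in Remark 14. In particular, assumptions on first derivatives of the kind used in small-gain analysis do not suffice to remove the exponential cost of nesting.

## Appendix

*Proof of Proposition 2.* Let $x$ be the optimal choice at level $j$ given $z_{<j}$. The function $\sigma_j(V_j(\cdot,x)-V_{j-1})$ is nonnegative and vanishes at $z_{<j}$, so its gradient vanishes there. Also, $\nabla_jV_j(z_{<j},x)=0$. Applying these two facts for $j=N,\dots,i+1$ proves item 1.

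For item 2, the implicit function theorem and backward induction show that every $V_j$ is $C^2$ and every $\phi_j$ is $C^1$. For $j\ge i$, let $J_j$ be the derivative of $z_{\ge i}$ with respect to $z_j$, when earlier blocks are fixed and later blocks follow $\phi_{j+1}$. Its blocks before $j$ are zero, its $j$th block is the identity, and $\|J_j\|^2\le1+\Gamma^2$.

Differentiating item 1 shows that $HJ_j$ has zero blocks after $j$, and that its $j$th block is $S_j=\nabla^2_{jj}V_j$. Hence $J_j^THJ_j=S_j$ and $J_l^THJ_j=0$ for $l>j$. By symmetry, the latter also holds for $l<j$. The matrix $[J_i\ \cdots\ J_N]$ is unit triangular, so
$$H^{-1}=\sum_{j\ge i}J_jS_j^{-1}J_j^T.$$
Since $\|S_j^{-1}\|\le1$, we obtain $\|H^{-1}\|\le N(1+\Gamma^2)\le K$. ∎

*Proof of Lemma 4.* First let $g=\nabla p(y)$. Smoothness gives $p(x^+)\le p(y)-\frac{\alpha^2}2\|g\|^2$. Expand $\|v^+-x^\star\|^2$, and use convexity of the squared norm together with $\alpha(v-y)=y-x$. This yields
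$$\begin{aligned}
(W^+)^2\le{}&(1-\alpha)\big[p(y)+\langle g,x-y\rangle-p(x^\star)+\tfrac12\|v-x^\star\|^2\big]\\
&+\alpha\big[p(y)+\langle g,x^\star-y\rangle+\tfrac12\|y-x^\star\|^2-p(x^\star)\big].
\end{aligned}$$
The first bracket is at most $W^2$, and the second is nonpositive. Hence $W^+\le(1-\alpha/2)W$.

Now $W$ is the Euclidean norm of the pair $\big(\sqrt{p(x)-p(x^\star)},\ \|v-x^\star\|/\sqrt2\big)$. The first entry is $\sqrt{\kappa/2}$-Lipschitz in $x$, because $\|\nabla p\|^2\le2\kappa(p-p(x^\star))$. An error $e$ in $g$ therefore changes each entry of the updated pair by at most $\alpha\|e\|/\sqrt2$. ∎

*Proof of Lemma 6.* Let $e=w-\phi_i(z_{<i})$, and let $H$ be as in Proposition 2. Since $F$ vanishes at the response, $\|F(w)\|\le\Gamma\|e\|$. The fundamental theorem of calculus gives
$$F(w)=H_2e,\qquad F\big(w+F(w)/\Gamma\big)-F(w)=H_1F(w)/\Gamma,$$
where $H_1$ and $H_2$ are averaged Hessians. They satisfy $\|H_1-H\|\le2M\|e\|$ and $\|H_2-H\|\le M\|e\|$, and all three matrices have norm at most $\Gamma$. Thus $e^+=(I-H_1H_2/\Gamma^2)e$ and $\|H_1H_2-H^2\|\le3\Gamma M\|e\|$. Since $K^{-2}I\preceq H^2\preceq\Gamma^2I$,
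$$\|e^+\|\le\Big(1-\frac1{K^2\Gamma^2}+\frac{3Mr}\Gamma\Big)\|e\|=\Big(1-\frac1{2K^2\Gamma^2}\Big)\|e\|.\qquad∎$$

*Proof of Lemma 9.* The objective is smooth and $1$-strongly convex in $a$, so $A$ is smooth. Clearly $A(0)=0$ and $E(0)=0$. Put $A_0=\tau$, $T_j=\psi'(A_{j-1}-A_j)$, and $T_{m+1}=0$. Stationarity reads $A_j=T_j-T_{j+1}$. Differentiating gives
$$A_j'+c_j(A_j'-A_{j-1}')+c_{j+1}(A_j'-A_{j+1}')=0,$$
where $c_j=\psi''(A_{j-1}-A_j)\ge0$, $A_0'=1$, and the last term is absent for $j=m$. The left side would be positive at a maximal $A_j'$ exceeding $1$, and negative at a minimal $A_j'$ below $0$. Hence $0\le A_j'\le1$, and so $0\le A_j\le1$.

Differentiating once more gives a linear system for $A''$. Its matrix is at least $I$, and its right side is bounded by $m^{O(1)}$. Since $E'=\psi'(\tau-A_1)$, item 1 follows.

Summing the stationarity equations gives $T_j=\sum_{l\ge j}A_l\le m<2m$. Thus $A_{j-1}-A_j<5\rho$, and $A_j(1)\ge1-5\rho m=1/2$. If $A_j>0$, then $T_j>0$, so $A_{j-1}>A_j+4\rho$. This proves $A_j(1)<1$. It also shows that only the last positive coordinate can lie in $(0,4\rho]$. ∎

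*Proof of Lemma 11.* For a fixed base index, write $t_{i+1}=\Theta(t_i,w_i)$. Because of the cutoffs in $\|w_i\|$, all partial derivatives of $\Theta$ of orders one to three are bounded by $m^{O(1)}$. The same holds for $G_i-\frac12\|w_i\|^2$ and $G_i^0-\frac12\|w_i\|^2$, as functions of $(t_i,w_i,w_{i+1})$. In the calculations below, base indices may be treated as fixed, since at every point they are locally constant or locally irrelevant.

*Gain of one level.* Let $\Theta^\star(t)$ be the value of $\Theta$ when $w_i$ is given by (11). We claim that, for large $C_1$,
$$|\partial_t\Theta|\le C_1m,\qquad|(\Theta^\star)'|\le C_1m.\tag{13}$$
A request that equals zero has zero derivative, because it is nonnegative. We therefore need to differentiate only one product (6), all of whose factors lie in $[0,1]$.

For fixed $w_i$, at most two factors depend on $t$: the first factor and the one containing $a_0$. Their derivatives are $O(1/\rho)=O(m)$. Along (11), the cutoff in $\|w_i\|$ equals $1$. By Lemma 9(3), at most one further factor has a nonzero derivative, and by Lemma 9(1) this derivative is $O(m)$. These constants depend only on $h$, which proves (13).

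*Derivatives of the activations.* Fix a direction $v=(v_1,\dots,v_N)$, and let $D$ denote differentiation in this direction. Put $v_{N+1}=0$ and
$$\beta_i=\sum_{l\le i}2^{l-i}\|v_l\|,\qquad\omega_i=\beta_i/s_i\qquad(1\le i\le N+1).$$
Young's convolution inequality gives $\sum_i\beta_i^2\le4\|v\|^2$. Moreover,
$$\|Dw_i\|\le\omega_i,\qquad\omega_i\le2\lambda\,\omega_{i+1}=\frac{\omega_{i+1}}{2C_1m}.$$
We claim that, for $p=1,2,3$,
$$|D^pt_i|\le B_p\,\omega_i^p,\tag{14}$$
with $B_p=m^{O(1)}$ independent of $i$.

Argue by induction on $p$, and for each $p$ by induction on $i$, starting from the constant $t_1$. By the chain rule, $D^pt_{i+1}$ equals $\partial_t\Theta\cdot D^pt_i$ plus terms involving only $Dw_i$ and lower derivatives of $t_i$. These further terms are bounded by $U_p\omega_i^p$, where $U_p=m^{O(1)}$ does not depend on $B_p$. Thus
$$|D^pt_{i+1}|\le(C_1mB_p+U_p)\,\omega_i^p\le(B_p/2+U_p)\,\omega_{i+1}^p.$$
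Taking $B_p=2U_p$ proves (14).

*Value functions.* For $p=2,3$, the chain rule and (14) bound $|D^pG_i|$ and $|D^pG_i^0|$ by $m^{O(1)}\omega_{i+1}^p$. By (9) and (10),
$$|D^2V_i|\le m^{O(1)}\sum_l\beta_{l+1}^2\le m^{O(1)}\|v\|^2,\qquad|D^3L|\le m^{O(1)}\sum_l\frac{\beta_{l+1}^3}{s_l}\le\frac{m^{O(1)}}{s_N}\|v\|^3.$$
Polarization gives the stated Lipschitz bounds for $\nabla V_i$ and $\nabla^2L$.

*Responses.* Let $v$ be supported on the blocks before $i$, and let the later blocks follow $\phi_i$. Then $t_{l+1}=\Theta^\star(t_l)$ for $l\ge i$. By Lemma 9(1), the derivative of (11) with respect to the activation has norm $O(\sqrt m)$. Using (13) and (14), we obtain, for $l\ge i$,
$$\|Dz_l\|\le C\sqrt m\ s_l\,(C_1m)^{l-i}B_1\omega_i=C\sqrt m\,B_1\,4^{-(l-i)}\beta_i.$$
Summing over $l$ and using $\beta_i\le2\|v\|$ shows that $\phi_i$ is $m^{O(1)}$-Lipschitz. ∎
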